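\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{bm,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\vt}{\bm{\vartheta}}
\newcommand{\et}{\bm{\eta}}

\begin{document}

\title{A short proof of consistency for split tests of the order of a finite mixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Fryer, and McLachlan obtain confidence statements for the order of a finite mixture model from split likelihood ratio tests, and prove that these tests are consistent against fixed alternatives. We give a short, self-contained proof of their consistency theorem. One pointwise inequality shows that an underfitted mixture is improved, by an explicit amount, by the addition of a single component. One finite covering then reduces the theorem to the ordinary law of large numbers. The proof does not use their identifiability or Lipschitz assumptions, and requires no analysis of the estimator under the null hypothesis. The coverage and consistency of the associated sequential testing procedure are also derived.
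\end{abstract}

\section{Introduction}

Let $\bm{X}$ be a random variable on a Euclidean space $\mathbb{X}$, with probability density function (PDF) $f_0$, and let $\{f(\cdot;\bm{\theta}):\bm{\theta}\in\T\}$ be a family of component PDFs, where $\T\subseteq\mathbb{R}^p$. For $g\in\mathbb{N}$, write $[g]=\{1,\dots,g\}$, and let $\T_g$ be the set of vectors $\vt=(\pi_z,\bm{\theta}_z)_{z=1}^g\in([0,1]\times\T)^g$ whose weights $\pi_z$ sum to one. The mixtures of $g$ components form the class
\[
\M_g=\Big\{f(\cdot;\vt)=\sum_{z=1}^g\pi_z f(\cdot;\bm{\theta}_z):\vt\in\T_g\Big\},
\]
in which we identify PDFs that agree almost everywhere. These classes increase with $g$. We suppose that $f_0\in\M=\bigcup_g\M_g$, and call the least $g$ for which $f_0\in\M_g$ the order, $g_0$. Probabilities and expectations are taken under $f_0$.

Given independent copies $\bm{X}_1,\dots,\bm{X}_n$ of $\bm{X}$, the sequential testing procedure (STP) of \citet{WRB} tests the hypotheses $\mathrm{H}_g:f_0\in\M_g$ in increasing order of $g$, until one is retained. \citet{NFM} show that the STP gives a lower confidence bound for $g_0$ (their Theorem 2). Their principal technical result (their Theorem 4) is that the split likelihood ratio test of $\M_g$ against $\M_{g+l}$ is consistent whenever $g<g_0$, for any $l\ge1$. The purpose of this note is to prove that result more simply.

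The difficulty is that $g+l$ may be less than $g_0$, so that both fitted models are wrong. The original proof first finds the limits of the two average log-likelihoods. This uses the uniform law of large numbers of \citet{Jennrich}, a consistency theorem for the null estimator, and a Lipschitz bound for the alternative. It then shows that the limits differ, by the argument of \citet{Leroux}: assume equality, let the weight of an added component tend to zero using Fatou's lemma, average the resulting first-order conditions, and compare the $\chi^2$ and Kullback--Leibler divergences to reach a contradiction.

We replace the second part by a direct calculation. We add each true component in turn to a given null density, and \emph{multiply} the $g_0$ likelihood ratios that result. An elementary lower bound for the product has positive expected logarithm, and therefore so does one of the factors. Since this holds at every null density, the first part can be replaced by a one-sided covering argument for the test statistic itself.

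Several of the ideas involved are old. The covering argument is that of \citet{Wald}, and the qualitative fact that one more component gives a strict improvement is due to \citet{Leroux}. Moving a mixture towards one component is the vertex direction step discussed by \citet{Lindsay}. \citet{LiBarron} quantify such steps, with constants that depend on density ratios. Bounding a joint gain by a sum of individual gains is the usual reasoning for greedy submodular maximization \citep{NWF}. The closest relative of our calculation that we know is the reverse Jensen inequality that \citet{OLL} use for online prediction under logarithmic loss. Our contribution is the product argument of Lemma \ref{lem:gain}, and the short proof that it permits.

Among related results, \citet[Thm.~3]{Chambaz} proves the consistency of a stepwise penalized likelihood estimator, with strict improvement as a hypothesis. \citet{NN} treat information criteria without identifiability, and \citet[Thm.~2]{Tse} proves that split tests exclude misspecified models. Both use uniform laws of large numbers and compare against a correctly specified model, so these results do not cover the case $g+l<g_0$. \citet{ShiDrton} study local power for tests of homogeneity in normal mixtures.

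Section 2 recalls the confidence statement. Section 3 defines the tests and states the theorem and the lemma. Section 4 gives some consequences, and Section 5 concludes. The proofs of the numbered results are collected in the Appendix.

\section{Confidence via the first true hypothesis}

Let $P_g$ be a $p$-value for $\mathrm{H}_g$, so that $\Pr(P_g\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$ when $\mathrm{H}_g$ is true. The STP returns $\hat g_n=\min\{g:P_g>\alpha\}$, where $\min\emptyset=\infty$. It can pass $g_0$ only by rejecting $\mathrm{H}_{g_0}$. Hence
\begin{equation}
\Pr(\hat g_n>g_0)\le\Pr(P_{g_0}\le\alpha)\le\alpha.\label{eq:coverage}
\end{equation}

This is the confidence statement of \citet[Thm.~2]{NFM}. They derive it by recognizing the STP as a closed testing procedure: an intersection of the nested hypotheses is the one with least index, and $\mathrm{H}_g$ is rejected exactly when $P_j\le\alpha$ for all $j\in[g]$. The direct argument \eqref{eq:coverage} is not new. It is the reasoning of \citet{WRB}, and it also occurs in \citet[Sec.~5.2]{NFM}.

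\section{Tests of order via data splitting}

Fix $g,l\in\mathbb{N}$, where $l$ may depend on $g$. Divide the sample into its first $n_1$ and last $n_2=n-n_1$ observations. Let $\tilde{\vt}_n\in\T_g$ maximize the likelihood of the first part, and let $\hat{\et}_n\in\T_{g+l}$ be any estimator computed from the second. The Split statistic is
\[
V_g^1=\prod_{i=1}^{n_1}\frac{f(\bm{X}_i;\hat{\et}_n)}{f(\bm{X}_i;\tilde{\vt}_n)}.
\]
Exchanging the roles of the two parts gives $V_g^2$, and the Swapped statistic is $\bar V_g=(V_g^1+V_g^2)/2$. Put $P_g^1=\min\{1/V_g^1,1\}$ and $\bar P_g=\min\{1/\bar V_g,1\}$.

These are $p$-values, by the following argument of \citet{WRB}. Under $\mathrm{H}_g$, we have $V_g^1\le\prod_{i\le n_1}f(\bm{X}_i;\hat{\et}_n)/f_0(\bm{X}_i)$, and this product has conditional expectation at most one given the second part. Thus $V_g^1$, $V_g^2$, and $\bar V_g$ have expectations at most one, and Markov's inequality applies.

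\subsection{Consistency of the tests}

\begin{thm}\label{thm:main}
Let $f_0\in\M\setminus\M_g$, and suppose that:
\begin{description}
\item[(B1)] $\T$ is compact, and $f(\bm{x};\bm{\theta})$ is positive and continuous in $\bm{\theta}$, for each $\bm{x}$;
\item[(B2)] $|\log f(\bm{x};\bm{\theta})|\le M(\bm{x})$ for all $\bm{x}$ and $\bm{\theta}$, where $\E M(\bm{X})<\infty$;
\item[(B3)] $\hat{\et}_n\to\et_0$ in probability as $n_2\to\infty$, where $\et_0$ maximizes $\E\log f(\bm{X};\et)$ over $\et\in\T_{g+l}$.
\end{description}
Then there is a constant $c>0$ such that
\begin{equation}
\Pr\left(V_g^1>e^{cn_1}\right)\to1,\qquad\text{as }n_1,n_2\to\infty.\label{eq:growth}
\end{equation}
In particular, $\Pr(P_g^1<\alpha)\to1$ and $\Pr(\bar P_g<\alpha)\to1$, for every $\alpha\in(0,1)$.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

Theorem \ref{thm:main} contains Theorem 4 of \citet{NFM}. Indeed, (B1) follows from their (A2), (B2) is the first half of their (A3), and (B3) is their (A4). Their PDFs are continuous in $\bm{x}$, so our identification of almost everywhere equal PDFs changes nothing. We omit their identifiability assumption (A1) and the Lipschitz condition in (A3). As in their theorem, the relative growth of $n_1$ and $n_2$ is unrestricted.

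The key step is the following lemma, in which $\D(f_0,f)=\E\log\{f_0(\bm{X})/f(\bm{X})\}$ is the Kullback--Leibler divergence.

\begin{lem}\label{lem:gain}
Assume (B1) and (B2), and let $f_0\in\M\setminus\M_g$. For every $f\in\M_g$, there is an $h\in\M_{g+1}$ such that
\[
\E\log\frac{h(\bm{X})}{f(\bm{X})}\ge\frac{\Delta-1+e^{-\Delta}}{g_0}>0,\qquad\text{where }\Delta=\D(f_0,f).
\]
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

Thus $f(\cdot;\et_0)$ has a larger expected log-likelihood than each null density. This advantage persists on small neighborhoods, finitely many of which cover $\T_g$, and it does not matter which of them contains $\tilde{\vt}_n$.

Two delicate steps of the original proof are thereby avoided. One is the convergence of $\tilde{\vt}_n$ to a point, which can fail when the best null parameter is not unique, for instance because of label switching. The other is the use of the Lipschitz bound for the whole mixture parameter, weights included, when it is assumed only for the component parameter.

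\section{Extensions}

\subsection{Consistent selection of the order}

The exponential growth in \eqref{eq:growth} allows the level to decrease with the sample size. We recover Corollary 1 of \citet{NFM}, under the weaker assumptions.

\begin{cor}\label{cor:stp}
Assume (B1) and (B2), and assume (B3) for each $g<g_0$. Let $\alpha_n\to0$ and $n_1^{-1}\log\alpha_n\to0$, as $n_1,n_2\to\infty$. Then the STP at level $\alpha_n$, with either the Split or the Swapped $p$-values, satisfies $\Pr(\hat g_n=g_0)\to1$.
\end{cor}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{An explicit rate}

Let $\Delta_g=\min_{f\in\M_g}\D(f_0,f)$. By dominated convergence, the divergence is continuous on the compact set $\T_g$, so this minimum is attained and is positive. Since $u-1+e^{-u}$ increases for $u\ge0$, Lemma \ref{lem:gain} bounds the expectation in \eqref{eq:positive}, below, from below by
\[
\gamma_g=\frac{\Delta_g-1+e^{-\Delta_g}}{g_0}.
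\]
Given any $c\in(0,\gamma_g)$, the radii in the proof of Theorem \ref{thm:main} can therefore be chosen so that $\E Y_{\vt,r(\vt)}(\bm{X})>c$. Hence \eqref{eq:growth} holds for every such $c$, even when $l=1$.

\section{Conclusions}

The consistency of the split test of mixture order follows from a pointwise inequality, a finite covering, and the weak law of large numbers. The argument involves no first-order optimality condition, and it identifies the limit of neither the null estimator nor the two log-likelihoods. It also removes two assumptions from the theorem of \citet{NFM}, and gives an explicit lower bound on the growth of the evidence against each false hypothesis.

\section*{Appendix}

By (B2), every component lies between $e^{-M}$ and $e^{M}$, and hence so does every mixture. That is,
\begin{equation}
|\log f|\le M,\qquad\text{for all }f\in\M.\label{eq:envelope}
\end{equation}
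In particular, the logarithm of every mixture is integrable under $f_0$.

\subsection*{Proof of Lemma \ref{lem:gain}}

Since $f\ne f_0$, Gibbs' inequality gives $\Delta>0$, and $\Delta<\infty$ by \eqref{eq:envelope}. Write $f_0=\sum_{z=1}^{g_0}\pi_zf_z$, where the $f_z$ are components, and set
\[
t=1-e^{-\Delta}\in(0,1),\qquad h_z=\frac{f+t\pi_zf_z}{1+t\pi_z}\in\M_{g+1}.
\]
For nonnegative numbers $a_z$, we have $1+\sum_za_z\le\prod_z(1+a_z)\le\exp(\sum_za_z)$. Therefore, pointwise,
\[
\prod_{z=1}^{g_0}\frac{h_z}{f}
=\frac{\prod_z(1+t\pi_zf_z/f)}{\prod_z(1+t\pi_z)}
\ge e^{-t}\left(1+t\frac{f_0}{f}\right)
\ge e^{-t}e^{(1-t)\Delta}\left(\frac{f_0}{f}\right)^{t}.
\]
The last step is the weighted arithmetic--geometric mean inequality, applied after writing $1=(1-t)e^{\Delta}$. Taking logarithms and expectations gives
\[
\sum_{z=1}^{g_0}\E\log\frac{h_z(\bm{X})}{f(\bm{X})}\ge-t+(1-t)\Delta+t\Delta=\Delta-1+e^{-\Delta}>0.
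\]
Take $h$ to be the $h_z$ that gives the largest summand.\qed

\subsection*{Proof of Theorem \ref{thm:main}}

Fix $\vt\in\T_g$. Since $\M_{g+1}\subseteq\M_{g+l}$, Lemma \ref{lem:gain} and the maximality of $\et_0$ give
\begin{equation}
\E\log\frac{f(\bm{X};\et_0)}{f(\bm{X};\vt)}>0.\label{eq:positive}
\end{equation}
For $r>0$, define
\[
Y_{\vt,r}(\bm{x})=\inf\left\{\log\frac{f(\bm{x};\et)}{f(\bm{x};\vt')}:\|\et-\et_0\|<r,\ \|\vt'-\vt\|<r\right\},
\]
where $\et\in\T_{g+l}$ and $\vt'\in\T_g$. By (B1), the log-ratio is continuous in $(\et,\vt')$. Thus $Y_{\vt,r}$ is measurable, being an infimum over a countable dense set, and it tends to the integrand of \eqref{eq:positive} as $r\downarrow0$. Also, $|Y_{\vt,r}|\le2M$ by \eqref{eq:envelope}. By dominated convergence, there is a radius $r(\vt)>0$ for which $\E Y_{\vt,r(\vt)}(\bm{X})>0$.

Finitely many of the open balls with centers $\vt$ and radii $r(\vt)$ cover the compact set $\T_g$. Let $Y_1,\dots,Y_J$ be the corresponding functions, let $\rho$ be the least of their radii, and choose $0<c<\min_j\E Y_j(\bm{X})$. Whatever its value, $\tilde{\vt}_n$ lies in one of these balls. Hence, whenever $\|\hat{\et}_n-\et_0\|<\rho$,
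\[
\log V_g^1\ge\min_{j\in[J]}\sum_{i=1}^{n_1}Y_j(\bm{X}_i).
\]
It follows that
\[
\Pr\left(V_g^1\le e^{cn_1}\right)\le\Pr\left(\|\hat{\et}_n-\et_0\|\ge\rho\right)+\sum_{j=1}^J\Pr\left(\frac{1}{n_1}\sum_{i=1}^{n_1}Y_j(\bm{X}_i)\le c\right).
\]
The first term tends to zero by (B3), and the others do so by the weak law of large numbers. This proves \eqref{eq:growth}. Since $\bar V_g\ge V_g^1/2$, we also have
\begin{equation}
\Pr\left(\max\{P_g^1,\bar P_g\}<2e^{-cn_1}\right)\to1,\label{eq:pvalues}
\end{equation}
and $2e^{-cn_1}<\alpha$ for large $n_1$.\qed

\subsection*{Proof of Corollary \ref{cor:stp}}

Let $P_g$ denote either $p$-value. If $\hat g_n\ne g_0$, then either $\mathrm{H}_{g_0}$ was rejected or an earlier hypothesis was retained. By \eqref{eq:coverage},
\[
\Pr(\hat g_n\ne g_0)\le\alpha_n+\sum_{g=1}^{g_0-1}\Pr(P_g\ge\alpha_n),
\]
whichever decision is taken when $P_g=\alpha_n$. For each $c>0$, the condition $n_1^{-1}\log\alpha_n\to0$ gives $2e^{-cn_1}<\alpha_n$ eventually. Each term of the sum thus tends to zero by \eqref{eq:pvalues}, and $\alpha_n\to0$ by assumption.\qed

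\end{document}
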